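# Runaway in ZO-F2: A Sharp Stability Threshold for Self-Preconditioned Fisher Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order optimizer ZO-F2 of Sawada, Hikima and Niwa estimates a Fisher information matrix (FIM) using perturbations shaped by the inverse of the current estimate. Noise inflates that inverse, and inflated perturbations produce more noise. We ask when this feedback loop actually whitens the FIM. We answer the question for a block-diagonal preconditioner with many blocks, a fixed parameter vector and small damping, including mini-batch noise, coupling between blocks and eigenvalue clipping.

There is a critical moving-average coefficient $\alpha_*$, which we give in closed form. For $d$ parameters, block size $k$ and $q$ perturbations, its largest possible value is $(6-4\sqrt2)\,q(q-1)/(d(k+1))$. Below $\alpha_*$, an exactly initialized preconditioner settles into an explicit Wishart law. Above $\alpha_*$, its blocks become uniformly distributed over the set permitted by clipping, independently of the FIM. A too-large initialization leads to the same state at any fixed fraction of $\alpha_*$. One extra term in the moving average eliminates this state without additional queries.

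## 1 Introduction

Second-order zeroth-order (ZO) methods learn a preconditioner from random perturbations. In classical schemes [2], the perturbations do not depend on what has been learned. In HiZOO [3] and ZO-F2 [1], the current preconditioner multiplies them, so the estimate controls its own noise.

Existing analyses leave this loop open (Table 1). The variance bounds in [1] assume that the whitened FIM is bounded, and its residual bound assumes a bound on the estimation error. Whether the iteration maintains these bounds is not addressed. Song et al. [4] find stability thresholds for the learning rate with the preconditioner frozen. Ji et al. [5] give a formal diffusion theory for a Hessian re-estimated from isotropic perturbations.

The closest mathematical result concerns the matrix Kesten process of Gautié, Bouchaud and Le Doussal [6], related to the matrix Dufresne identity [7]. Its stationary law is inverse-Wishart. At a *prescribed* noise level and without clipping, the inverse of one of our limiting blocks is exactly this process, and it is stable at every noise level. The instability found here comes from the feedback.

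Table 1: Existing analyses and this paper.

| Work | Treatment of the feedback | Conclusion |
|---|---|---|
| [1] | one step, error assumed bounded | variance and residual bounds |
| [4] | preconditioner frozen | learning-rate threshold |
| [5] | perturbations not preconditioned | formal diffusion model |
| [6, 7] | noise level prescribed | inverse-Wishart law |
| This paper | closed loop with clipping | exact threshold and the laws on both sides |

We make three contributions.

**Mean-field limit (Subsection 3.1):** Each block becomes a reflected Langevin diffusion. The blocks share one temperature, which they generate themselves.

**Sharp threshold and hysteresis (Subsection 3.2):** We compute $\alpha_*$ and identify the long-run law on each side. The transition is discontinuous, and the two states coexist below $\alpha_*$.

**Correction (Subsection 3.3):** Adding the squared increment to the moving average bounds the time-averaged whitening residual, uniformly in the damping.

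## 2 The preconditioner update of ZO-F2

### 2.1 Bilinear estimation and whitening

Let $d=bk$, with $b$ blocks of size $k$. For a $d\times d$ matrix $X$, write $X_{ij}$ for its blocks. Let $\mathbb S$ be the symmetric $k\times k$ matrices with the trace inner product.

We hold the parameter vector fixed and take Jacobian-vector products to be exact. Step $n$ uses a mini-batch FIM $F^{(n)}$, a preconditioner $W_n=\operatorname{diag}(W_n^1,\dots,W_n^b)$, and independent $u_1,\dots,u_q\sim\mathcal N(0,I_d)$. The estimator of [1] is

$$\hat G^{\rm agg}=\frac1{q(q-1)}\sum_{l\ne l'}(u_l^{\mathsf T}G_nu_{l'})\,u_lu_{l'}^{\mathsf T},\qquad G_n=W_n^{\mathsf T}F^{(n)}W_n .$$

Fix a damping $\gamma>0$ and a threshold $\tau\in(0,1)$. The map $\operatorname{clip}$ raises all eigenvalues below $\tau$ to $\tau$. Block $i$ updates its state $(W,\hat G)$ by

$$\Delta=\alpha(\hat G^{\rm agg}_{ii}-\hat G),\qquad \hat G^{\rm ie}=\hat G+\Delta+\chi\Delta^2, \tag{1}$$

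$$R=\gamma W^{\mathsf T}W+\operatorname{clip}(\hat G^{\rm ie})=LL^{\mathsf T},\qquad W\leftarrow WL^{-\mathsf T},\qquad \hat G\leftarrow L^{-1}\operatorname{clip}(\hat G^{\rm ie})L^{-\mathsf T}. \tag{2}$$

ZO-F2 is the case $\chi=0$, and our correction is $\chi=1$. After each update, $\gamma W^{\mathsf T}W+\hat G=I$.

### 2.2 Residual and temperature

Define

$$F_i=\mathbb EF^{(0)}_{ii},\quad A_i=\gamma I+F_i,\quad P^i=W^iW^{i\mathsf T},\quad Y^i=A_i^{1/2}P^iA_i^{1/2},\quad w=\frac{\gamma}{1-\tau}.$$

We use the time $t=\alpha n$ and interpolate $P^i$ linearly. Since $Y^i$ has the eigenvalues of $W^{i\mathsf T}A_iW^i$, the mean squared whitening residual of the blocks is

$$e(t)=\frac1d\sum_i\|Y^i(t)-I\|_F^2 .$$

Let $h_{ij}(P,P')=\mathbb E\operatorname{tr}(PF^{(0)}_{ij}P'F^{(0)}_{ji})$. We call

$$v(t)=\frac{\alpha}{q(q-1)}\sum_{i,j}h_{ij}\big(P^i(t),P^j(t)\big) \tag{3}$$

the *temperature*. The sum is the mini-batch average of $\operatorname{tr}G_n^2$, which sets the noise in every block.

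## 3 Main results

Throughout, $k\ge1$, $q\ge2$, $\tau$ and the constants in the following assumptions are fixed as $b\to\infty$.

**Assumption 3.1 (Fisher matrices).** The $F^{(n)}$ are i.i.d., positive semidefinite and independent of the perturbations. Their columns have Euclidean norm at most $C_0$, and $F_i\succeq\lambda I$ for some $\lambda>0$.

**Assumption 3.2 (initialization).** The initial state is deterministic. Each block satisfies $\gamma W^{\mathsf T}W+\hat G=I$ and $p_-I\preceq P_0^i\preceq p_+I$, where $0<p_-\le p_+\le1/w$.

We call $P_0^i=A_i^{-1}$ the *exact start*. It idealizes the FIM initialization of [1].

Set $D=\operatorname{diag}(F_i)^{-1/2}F^{(0)}\operatorname{diag}(F_i)^{-1/2}$ and

$$a_1=(k+1)\,\mathbb E\|D\|_F^2,\qquad a_2=\sum_i\mathbb E\big[\operatorname{tr}(D_{ii}^2)+(\operatorname{tr}D_{ii})^2\big],$$

$$\alpha_*=\frac{2q(q-1)}{\big(\sqrt{a_1}+\sqrt{a_1+a_2}\big)^2}. \tag{4}$$

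Since $\mathbb ED_{ii}=I$, the Jensen and Cauchy–Schwarz inequalities give $d(k+1)\le a_2\le a_1=O(d)$. Hence $\alpha_*\asymp1/b$ and

$$\alpha_*\le(6-4\sqrt2)\,\frac{q(q-1)}{d(k+1)}. \tag{5}$$

Equality holds for every deterministic block-diagonal FIM. From now on, $\alpha=r\alpha_*$ for a fixed $r>0$.

### 3.1 Mean-field limit

For a deterministic temperature path $v$, consider

$$d\bar P=\big[\bar P-\bar PA\bar P+(1-\chi)(k+1)v\bar P\big]dt+\sqrt v\,\bar P^{1/2}\,dB\,\bar P^{1/2}-dK. \tag{6}$$

Here $B$ is a Brownian motion in $\mathbb S$ with $\mathbb E\langle S,B_t\rangle^2=2t\operatorname{tr}S^2$. The term $K$ reflects $\bar P$ into $\{P\preceq I/w\}$, as specified in Proposition A.1.

Let $\bar P^i$ be independent solutions with $A=A_i$ and initial values $P_0^i$. Write $\mu_t^i[v]$ for the law of $\bar P_t^i$. Write $\mathcal H_t[v]$ for the expectation of the right side of (3) evaluated at these solutions.

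**Theorem 3.1 (mean-field limit).** *Fix $\gamma$, $T$ and $\chi\in\{0,1\}$. Let $v$ be the realized path (3), and let $\varphi$ be continuous. As $b\to\infty$, in probability and uniformly in $t\le T$,*

$$\frac{v(t)}{\mathcal H_t[v]}\to1,\qquad \frac1b\sum_i\Big(\varphi\big(F_i,P^i(t)\big)-\int\varphi(F_i,\cdot)\,d\mu_t^i[v]\Big)\to0 .$$

Appendix A contains the proof. For $\chi=0$, the generator of (6) is

$$\mathcal Lf=v\operatorname{div}(P\,\nabla f\,P)-\langle\nabla V,P\,\nabla f\,P\rangle,\qquad V(P)=\operatorname{tr}(AP)-\log\det P. \tag{7}$$

At constant temperature, a block therefore samples the density proportional to $e^{-V/v}$ on $\{0\prec P\preceq I/w\}$. Without the upper constraint, $Y$ has the Wishart law $\mathcal W(v)$ with $k+1+2/v$ degrees of freedom and scale $(v/2)I$.

Put $s=(k+1)v/2$. The Wishart moment formulas give, for $S\in\mathbb S$,

$$\mathbb EY=(1+s)I,\qquad \mathbb E\operatorname{tr}(SYSY)=(1+s)^2\operatorname{tr}S^2+\frac{s(1+s)}{k+1}\big[\operatorname{tr}S^2+(\operatorname{tr}S)^2\big].$$

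As $\gamma\to0$, blocks with this law generate the temperature

$$\Phi(v)=\frac{\alpha}{q(q-1)(k+1)}\big[a_1(1+s)^2+a_2s(1+s)\big]. \tag{8}$$

By the AM–GM inequality, $\min_{v>0}\Phi(v)/v=r$, attained at $s=\sqrt{a_1/(a_1+a_2)}<1$. Thus $\Phi$ has two fixed points $v_-<v_+$ when $r<1$, and none when $r>1$. The mechanism resembles Semenov's theory of thermal explosion [8].

### 3.2 Sharp threshold and hysteresis

Let $s_-=(k+1)v_-/2$. Let $\mathcal U$ be normalized Lebesgue measure on $\{Q\in\mathbb S:0\prec Q\preceq I\}$. Distances between laws are bounded-Lipschitz distances.

**Theorem 3.2 (phase transition).** *Let $\chi=0$ and $\varepsilon>0$. In each case below there are $T_0$ and $\gamma_0>0$ with the following property. For every fixed $\gamma\le\gamma_0$ and $T\ge T_0$, the conclusion holds for all $t\in[T_0,T]$ with probability tending to one as $b\to\infty$.*

*(a) If $\alpha<\alpha_*$ and the start is exact, the empirical law of the $Y^i(t)$ is within $\varepsilon$ of $\mathcal W(v_-)$. Moreover, $|e(t)-s_--2s_-^2|\le\varepsilon$.*

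*(b) If $\alpha>\alpha_*$, then for every start the empirical law of the pairs $(F_i,\,wP^i(t))$ is within $\varepsilon$ of*

$$\Big(\frac1b\sum_i\delta_{F_i}\Big)\otimes\mathcal U .$$

*(c) For every $r>0$ there is $p_*=p_*(k,q,\lambda,C_0,r)$ such that the conclusion of (b) holds whenever $p_-\ge p_*$. In this case $T_0$ and $\gamma_0$ do not depend on $p_\pm$.*

Appendix B contains the proof. The limiting residual in (a) is less than $3$, however close $\alpha$ is to $\alpha_*$. In (b) and (c), the residual has order $\gamma^{-2}$, and a block's preconditioner is asymptotically independent of its FIM.

**Remark 3.1 (default initialization).** Multiplying the FIM and $\gamma$ by a constant, and dividing $P_0$ by it, leaves $G_n$, $\hat G$ and $\alpha_*$ unchanged. So fix $\gamma=0.01$ and $\tau=0.5$, as in most experiments of [1], and start from the identity as FIM estimate. By (c), for any $r>0$ the method ends in the uniform state once the FIM is scaled up sufficiently. By (a), FIM initialization can therefore change the long-run state.

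**Remark 3.2 (the internal matrices do not reveal the failure).** Appendix A shows that $R\to I$ and $\tau I\preceq\hat G\preceq I$ in all three cases. Remark 3.1 of [1] takes the behavior of these two matrices as evidence that the true whitened FIM stays bounded. In (b) and (c), its norm has order at least $1/\gamma$.

**Remark 3.3 (value of pairwise reuse).** The proofs apply to any fixed set of $N$ perturbation pairs, with $2N$ replacing $q(q-1)$. Using all pairs instead of $q/2$ disjoint pairs multiplies the threshold by exactly $q-1$.

### 3.3 Removing the runaway

The inflation of $P$ comes from the quadratic term in $(I+\Delta)^{-1}=I-\Delta+\Delta^2-\cdots$. The choice $\chi=1$ cancels it. Lin, Schmidt and Khan [9] add the analogous term with coefficient $1/2$ to preserve positive definiteness, and Nayak et al. [10] subtract an estimated inversion bias in first-order optimizers. The new statement here is a guarantee for the closed loop.

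**Theorem 3.3 (corrected update).** *Let $\chi=1$ and $w\le\lambda$. For every $r>0$, every start and every $T>0$,*

$$\frac1T\int_0^Te(t)\,dt\le\sigma+\frac CT+o_{\mathbb P}(1),\qquad \sigma=\frac{\alpha\,d(k+1)}{2q(q-1)}\max_i\big\|(\mathbb ED^2)_{ii}\big\|_2,$$

*as $b\to\infty$. The constant $C$ does not depend on $\gamma$ or $T$.*

Appendix C contains the proof. For a deterministic block-diagonal FIM, $\sigma\approx0.17r$. The uncorrected residual instead rises to $1+1/\sqrt2\approx1.71$ as $r\uparrow1$, and then jumps to order $\gamma^{-2}$.

## 4 Comparison with reported experiments

We ran no experiments. Table 2 evaluates (5), with $k\approx d/b$, for the block-diagonal settings of [1].

Table 2: The bound (5) and the coefficients used in [1].

| Model | $d$ | $b$ | $q$ | Bound (5) | $\alpha$ in [1] |
|---|---|---|---|---|---|
| RNN | 3,168 | 7 | 20 | $9.1\cdot10^{-5}$ | $10^{-5}$ |
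| CNN | 15,903 | 32 | 40 | $6.8\cdot10^{-5}$ | $3\cdot10^{-6}$ to $3\cdot10^{-5}$ |
| ResNet | 270,410 | 543 | 200 | $1.0\cdot10^{-4}$ | $10^{-5}$ |

For the CNN, [1] reports degradation at $\alpha=3\cdot10^{-5}$, which has the predicted order of magnitude. This does not test the theorem, since the FIM changes during training and the damping need not be small. The linear model of [1] ran stably at about twice the bound. It has one block and a singular FIM, so it lies outside our assumptions.

## 5 Conclusion

An unbiased, low-variance Fisher estimator can still drive its own preconditioner to pure noise. For block-diagonal ZO-F2 with small damping, (4) is the exact point beyond which this must happen. Below it, the outcome depends on the initialization. Clipping determines the support of the noise state, while the squared increment in (1) removes that state.

## A Proof of Theorem 3.1 (mean-field limit)

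Constants in this appendix may depend on $\gamma$ and $T$, but not on $b$.

**Proposition A.1 (reflection [11, 12]).** *Let $Z$ be a continuous path in $\mathbb S$ with $Z_0\preceq I/w$. There is a unique continuous $K$, starting at zero and nondecreasing in the semidefinite order, such that*

$$P=Z-K\preceq I/w,\qquad \int\langle I/w-P,dK\rangle=0.$$

*The map $\Gamma:Z\mapsto P$ is continuous in the uniform norm. Reflected equations with Lipschitz coefficients have unique strong solutions. These are the limits, as $\rho\to\infty$, of the unreflected equations with additional drift $-\rho(P-I/w)_+$.*

The coefficients of (6) are locally Lipschitz on $P\succ0$, and Lemma B.1 shows that solutions never become singular. So (6) is well posed by localization.

*Proof.* **Step 1: increments.** The update gives $P_{n+1}=WR^{-1}W^{\mathsf T}$. If $P_n\preceq I/w$, then

$$R\succeq\gamma W^{\mathsf T}W+\tau I\succeq wW^{\mathsf T}W,$$

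so $P_{n+1}\preceq I/w$. Consequently, at every step,

$$\hat G-\tau I=(1-\tau)(I-wW^{\mathsf T}W)\succeq0. \tag{9}$$

The columns of $G_n$ are therefore bounded, and $\|G_n\|_F^2=O(1/\alpha)$. Let $\mathbb E_n$ denote conditioning on the past. For bounded $S,S'\in\mathbb S$, Lemma A.1 and polarization give

$$\begin{aligned}
\mathbb E_n\Delta^i&=\alpha(W^{i\mathsf T}A_iW^i-I),\qquad \mathbb E_n\|\Delta^i\|^p=O(\alpha^{p/2}),\\
\mathbb E_n\langle S,\Delta^i\rangle\langle S',\Delta^j\rangle&=2\alpha v\,\delta_{ij}\operatorname{tr}(SS')+O(\alpha^2).
\end{aligned}\tag{10}$$

In particular, $\mathbb E_n(\Delta^i)^2=\alpha(k+1)vI+O(\alpha^2)$. There are $O(\alpha^{-2})$ pairs $(i,n)$. A union bound with $p>20$ shows that all $\|\Delta_n^i\|\le\delta:=\alpha^{2/5}$ with probability tending to one.

**Step 2: clipping acts as reflection.** Work on this event and fix a block. Clipping adds $N=(\tau I-\hat G^{\rm ie})_+$, so $R=I+\Delta+\chi\Delta^2+N$. By (9), $\|N\|=O(\delta)$. Hence

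$$R^{-1}=I-\Delta+(1-\chi)\Delta^2-N+O(\delta^3+\delta\operatorname{tr}N).$$

Since $\langle N,\hat G^{\rm ie}-\tau I\rangle\le0$, (9) also gives $\langle N,I-wW^{\mathsf T}W\rangle\le C\delta\operatorname{tr}N$. For large $b$, it follows that

$$\operatorname{tr}N\le2w\operatorname{tr}(WNW^{\mathsf T}),\qquad \langle WNW^{\mathsf T},I/w-P_n\rangle\le C\delta\operatorname{tr}(WNW^{\mathsf T}).$$

Let $Z$ start at $P_0$ and have increments $W(-\Delta+(1-\chi)\Delta^2)W^{\mathsf T}$. Let $K$ start at zero and have increments $WNW^{\mathsf T}$. After linear interpolation, $P=Z-K+E$, where

$$\sup_t\|E\|\le C\delta\operatorname{tr}K(T)+C\alpha^{1/5},\qquad \int_0^T\langle I/w-P,dK\rangle\le C\delta\operatorname{tr}K(T).$$

Taking traces gives $\operatorname{tr}K(T)\le C(1+\|Z(T)\|)$. By (10) and Burkholder's inequality,

$$\mathbb E\|Z(t)-Z(t')\|^4\le C|t-t'|^2.$$

Thus the laws of $Z$ are tight, uniformly in $i$ and $b$.

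Write $\Gamma(Z)=P'=Z-K'$, so that $K-K'=E-(P-P')$. Both $P$ and $P'$ are at most $I/w$. Integrating $d\|K-K'\|_F^2$ therefore yields

$$\sup_t\|K-K'\|_F^2\le2\sup_t\|E\|_F\,\operatorname{tr}(K+K')(T)+2\int_0^T\langle I/w-P,dK\rangle .$$

Since $\operatorname{tr}K'\le\operatorname{tr}K+\sqrt k\,\|K-K'\|_F$, we conclude that $\sup_t\|P-\Gamma(Z)\|\to0$ in probability, uniformly in $i$.

**Step 3: law of large numbers.** We use the martingale method of [13]. Set $\pi_{ii}=1/b$ and $\pi_{ij}=h_{ij}(I,I)/b$ for $i\ne j$. By Assumption 3.1, the total weight is bounded, and pairs containing a given index have total weight $O(1/b)$.

Label each pair of positive weight by

$$\big(\delta_{ij},\,F_i,\,F_j,\,P_0^i,\,P_0^j,\,h_{ij}/(b\pi_{ij})\big).$$

The labels lie in a fixed compact set. Let $\nu_b$ be the $\pi$-weighted empirical measure of labels and paths $(Z^i,Z^j,P^i,P^j)$. Its mean measures are tight by Step 2, so the $\nu_b$ are tight.

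From any subsequence, extract one along which $\alpha b$ converges and $\nu_b\to\nu$ in law. By Skorokhod representation we may assume almost sure convergence. Then (3) shows that $v$ converges uniformly to a path $v_\infty$ determined by $\nu$. Under $\nu$, each $P$ equals $\Gamma(Z)$.

Let $\mathcal G_t$ be the second-order operator on $\mathbb S^2$ with the drift and covariance of (6), evaluated at $(P^i(t),P^j(t),v(t))$. Its two noises are independent if $i\neq j$ and identical if $i=j$. Take $f\in C_c^\infty(\mathbb S^2)$, times $t_1<t_2$, and a bounded continuous function $\Psi$ of the label and the paths up to $t_1$. Define

$$\xi_{ij}=\Psi\cdot\Big(f(Z^i,Z^j)\Big|_{t_1}^{t_2}-\int_{t_1}^{t_2}\mathcal G_tf(Z^i,Z^j)\,dt\Big).$$

By Taylor's formula and (10), the bracket is a martingale increment plus an error that is $o(1)$ in $L^2$. For disjoint pairs, the two martingales have conditional covariance $O(\alpha^{3/2})$ per step. Overlapping pairs carry product weight $O(1/b)$. Hence $\mathbb E(\sum\pi_{ij}\xi_{ij})^2\to0$.

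Apply this to a countable determining family of $(f,\Psi,t_1,t_2)$. Almost surely, $\nu$ conditioned on the label solves the martingale problem for two copies of (6) at temperature $v_\infty$. Well-posedness identifies this conditional law.

The law of (6) is continuous in the label and the temperature path, by tightness and uniqueness. Therefore $v(t)$ and $\mathcal H_t[v]$ have the same uniform limit. So do the two averages involving $\varphi$, which are integrals over the pairs with $i=j$. Finally, $\mathcal H_t[v]$ is bounded away from zero by (11) below and Lemma B.1. □

**Lemma A.1.** *Let $G$ and $S$ be symmetric $d\times d$ matrices, with $S$ supported on at most two diagonal blocks. Then $\xi=\langle S,\hat G^{\rm agg}\rangle$ satisfies*

$$\mathbb E\xi=\langle S,G\rangle,\qquad \mathbb E\xi^2=\frac{2\operatorname{tr}G^2\operatorname{tr}S^2}{q(q-1)}+O(k\|GS\|_F^2),\qquad \mathbb E|\xi|^p\le C_p\|G\|_F^p\|S\|_F^p .$$

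*Proof.* The variable $\xi$ averages $(u^{\mathsf T}Gu')(u^{\mathsf T}Su')$ over $q(q-1)/2$ pairs. Each term has mean $\operatorname{tr}(GS)$. Conditioning on one vector shows that its second moment is

$$\operatorname{tr}G^2\operatorname{tr}S^2+2\|GS\|_F^2+2\,\mathbb E(u^{\mathsf T}GSu)^2 .$$

The product of two terms sharing one vector has mean $\mathbb E(u^{\mathsf T}GSu)^2$. For disjoint terms the mean is $(\operatorname{tr}GS)^2$. Both are at most $(2k+2)\|GS\|_F^2$, because $GS$ has rank at most $2k$. The last bound follows from Cauchy–Schwarz and Gaussian hypercontractivity. □

## B Proof of Theorem 3.2 (phase transition)

Constants in this appendix do not depend on $b$, $T$ or small $\gamma$, unless stated otherwise. The four supporting lemmas follow the main argument.

*Proof.* By Theorem 3.1, it suffices to prove the conclusions for the laws $\mu_t^i[v]$, for every deterministic continuous $v$ satisfying $|v(t)/\mathcal H_t[v]-1|\le\eta$ on $[0,T]$. We may choose $\eta\le1/2$ as small as we wish. The function $\Phi$ depends on $b$ only through $a_2/a_1\in[0,1]$, so all margins below are uniform in $b$.

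**Step 1: a priori bounds.** Let $J(P)=\operatorname{tr}P^{-1/2}+\frac12w^{3/2}\operatorname{tr}P$ and

$$\mathcal J(t)=\frac1b\sum_i\mathbb EJ(\bar P_t^i),\qquad m(t)=\frac1b\sum_i\mathbb E\operatorname{tr}(\bar P_t^i)^2 .$$

For positive semidefinite arguments, $0\le h_{ij}(P,P')\le h_{ij}(I,I)\|P\|_2\|P'\|_2$. Jensen's inequality gives $h_{ii}(P,P)\ge\lambda^2\operatorname{tr}P^2$. Since $\operatorname{tr}P^2\ge J(P)^{-4}$, another use of Jensen's inequality gives

$$c\,\mathcal J^{-4}\le c\,m\le\mathcal H_t[v]\le Cm. \tag{11}$$

The same bounds hold for $v$, with different constants. Lemma B.1 now yields

$$\mathcal J'\le(1+v)\big(k^2\sqrt w-\mathcal J/6\big)+Cv^{1/4}. \tag{12}$$

The constants in (11) and (12) do not depend on $p_\pm$. Since $v^{1/4}\le1+v$, (12) implies $\mathcal J\le C_1$ at all times. Hence $v\ge v_1>0$, where $C_1$ and $v_1$ may depend on $p_-$.

**Step 2: proof of (a).** Note that $v_-<1$, and decrease $v_1$ so that $v_1<v_-/2$. Choose $u<v_-<u'<\min(v_+,2)$ close enough for Lemma B.4(ii) to apply with $v_2=2$ and the required accuracy. There is $\beta>0$ such that

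$$\Phi(u')\le u'-3\beta,\qquad \Phi(x)\ge x+3\beta\quad(v_1\le x\le u).$$

Apply Lemma B.4(i) with accuracy $\beta$ and window length $T_1$, and take $\eta$ small.

Initially, $\mathcal H_0[v]=\Phi(0)+O(\gamma)$, so $v(0)<u'$. At a first time with $v(t)=u'$, we would have $u'\le(1+\eta)(u'-2\beta)<u'$. Thus $v<u'$ throughout.

If $v\ge x$ from time $t_0$ onward, with $x\in[v_1,u]$, then from time $t_0+T_1$ onward

$$v\ge(1-\eta)(\Phi(x)-\beta)\ge x+\beta. \tag{13}$$

After boundedly many windows, $u\le v\le u'$. Lemma B.4(ii) proves (a), since $\mathbb E\|Y-I\|_F^2=k(s+2s^2)$ under $\mathcal W(v)$.

**Step 3: a small value of $\mathcal J$ forces the uniform law.** By (11), $Cv^{1/4}\le C'v\mathcal J^3$. So there is $j_0>0$, independent of $p_\pm$, such that $Cv^{1/4}\le v\mathcal J/12$ whenever $\mathcal J\le j_0$. If $24k^2\sqrt w\le\mathcal J\le j_0$, then (12) gives

$$\mathcal J'\le-v\mathcal J/24\le-c\mathcal J^{-3}.$$

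Take $w$ small. Once $\mathcal J\le j_0$, it falls to at most $24k^2\sqrt w$ within bounded time and stays there. From then on, $v\ge cw^{-2}$.

Set $Q=w\bar P^i$ and use the clock $\theta=\int v\,dt$. Then $Q$ is reflected into $\{Q\preceq I\}$. Its generator is

$$\mathcal L_\infty f=\operatorname{div}(Q\,\nabla f\,Q)$$

plus the drift $Q^{1/2}HQ^{1/2}$, where

$$H=v^{-1}\big(I-w^{-1}Q^{1/2}A_iQ^{1/2}\big),\qquad \|H\|_F\le Cw.$$

Consider a window of $\theta$-length $\Theta$ ending at $t$. It occupies at most $C\Theta w^2$ units of the original time. By Girsanov's theorem and Pinsker's inequality, deleting the extra drift on this window changes the law by at most $Cw\sqrt\Theta$ in total variation.

The function $J$ for the constraint $Q\preceq I$ equals $w^{-1/2}J(\bar P^i)$. Its average expectation is at most $24k^2$. Lemma B.2 therefore gives

$$\frac1b\sum_i\big\|\operatorname{Law}(w\bar P_t^i)-\mathcal U\big\|_{\rm TV}\le Cw\sqrt\Theta+Ce^{-c\Theta}.$$

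Choose $\Theta$ large and then $\gamma$ small. Since $\mathcal J(0)\le\frac32kp_-^{-1/2}$, this proves (c).

**Step 4: proof of (b).** It remains to show that $\mathcal J\le j_0$ at some bounded time when $r>1$. Choose constants $v(0)<\bar v<v_2$, to be specified below.

We have $\Phi(x)\ge x+(r-1)v_1$ for all $x\ge v_1$. As long as $v\le v_2$, the iteration (13) applies with $3\beta=(r-1)v_1$. Hence $v$ reaches $v_2$ at a time $t_2$ bounded independently of $\gamma$.

Let $t_1$ be the last earlier time at which $v=\bar v$, and put $\Theta=\int_{t_1}^{t_2}(1+v)\,dt$. Lemma B.1 gives $m(t_2)\le e^{C\Theta}m(t_1)$. By (11),

$$\Theta\ge c\log(cv_2/\bar v).$$

On $[t_1,t_2]$ we have $v^{1/4}\le(1+v)\bar v^{-3/4}$. Integrating (12) yields

$$\mathcal J(t_2)\le C_1e^{-\Theta/6}+6k^2\sqrt w+6C\bar v^{-3/4}.$$

Choose $\bar v$ large, then $v_2$ large, and finally $\gamma$ and $\eta$ small. The right side is at most $j_0$, so Step 3 applies. □

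In the lemmas, the *free* diffusion means (6) with $\chi=0$ and no reflection. It corresponds to setting $w=0$ while keeping $A$. In the variable $Y=A^{1/2}PA^{1/2}$, it is the free diffusion with $A=I$.

**Lemma B.1 (Lyapunov bounds).** *Reflection does not change $J$, and does not increase $\operatorname{tr}P^2$ or $\operatorname{tr}Y^4$. For $\chi=0$ and $w\ge0$,*

$$\mathcal LJ\le(1+v)\big(k^2\sqrt w-J/6\big)+\tfrac12\operatorname{tr}(AP^{1/2}),$$

$$\mathcal L\operatorname{tr}P^2\le C(1+v)\operatorname{tr}P^2,\qquad \mathcal L\operatorname{tr}Y^4\le C(1+v)\operatorname{tr}Y^4-4\operatorname{tr}Y^5 .$$

*For $w=1$, also $\mathcal L_\infty J\le k^2-J/6$. For fixed $w>0$, bounded $v$ and either value of $\chi$, all moments of $J$ are bounded on bounded time intervals.*

*Proof.* The gradient $\nabla J=\frac12(w^{3/2}I-P^{-3/2})$ vanishes on the eigenspace of $P$ with eigenvalue $1/w$, which supports $dK$. The other two gradients are positive semidefinite.

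For a spectral function $g$ and eigenvalues $x_l$ of $P$,

$$\operatorname{div}g(P)=\sum_{l\le l'}\frac{g(x_l)-g(x_{l'})}{x_l-x_{l'}},$$

with derivatives at ties. Thus $\operatorname{div}P^2=(k+1)\operatorname{tr}P$ and $\operatorname{div}P^{1/2}\ge\frac12\operatorname{tr}P^{-1/2}$. On the state space, $J\le\frac32\operatorname{tr}P^{-1/2}$ and $w\operatorname{tr}P\le k$.

It follows that both $\operatorname{div}(P\,\nabla J\,P)$ and $\langle P,\nabla J\rangle$ are at most $k^2\sqrt w-J/6$. Also $-\langle PAP,\nabla J\rangle\le\frac12\operatorname{tr}(AP^{1/2})$. Substitution in (7) proves the bounds for $J$. The power bounds follow from $\operatorname{div}P^{p+1}\le C\operatorname{tr}P^p$.

Finally, for fixed $w>0$ and either $\chi$, the drift of $J$ is at most $C(1+J)$ in absolute value. Also $\|P^{1/2}\nabla J\,P^{1/2}\|_F\le J$. Itô's formula and Gronwall's inequality bound every moment. □

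For the next lemma we use the following form of Harris' theorem.

**Proposition B.1 ([14]).** *Suppose a Markov kernel $\Pi$ and a function $U\ge0$ satisfy $\Pi U\le\kappa U+C$ with $\kappa<1$. Suppose that $\Pi(x,\cdot)\ge\epsilon\nu$ on $\{U\le M\}$, for a probability measure $\nu$, some $\epsilon>0$ and some $M>2C/(1-\kappa)$. Then $\Pi$ strictly contracts differences of probability measures in a norm $\int(1+\beta U)\,d|\cdot|$. Both $\beta>0$ and the contraction factor depend only on $\kappa,C,\epsilon,M$.*

**Lemma B.2 (equilibrium and forgetting).** *Consider either the free diffusion with $0<v_1\le v(t)\le v_2$ and $U=\operatorname{tr}Y^{-1/2}+\operatorname{tr}Y^4$, or the reflected diffusion with generator $\mathcal L_\infty$, $w=1$ and $U=J$. The laws of any two solutions satisfy*

$$\int(1+U)\,d|\mu_t-\mu_t'|\le Ce^{-ct}\int(1+U)\,d(\mu_0+\mu_0').$$

*For constant $v$ and $w\ge0$, the density proportional to $e^{-V/v}$ on the state space is invariant for (7). The law $\mathcal U$ is invariant for $\mathcal L_\infty$.*

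*Proof.* We apply Proposition B.1 to successive unit-time kernels. Lemma B.1 supplies the drift condition.

On a smooth connected domain compactly contained in the interior, the generator is uniformly elliptic, in divergence form, with bounded coefficients. Its killed transition density at a fixed positive time is therefore bounded below on compact subsets, by a positive constant depending only on these data [15]. This gives minorization for the free diffusion.

In the reflected case, start in $\{J\le M\}$ and add the drift $-\rho Q$. Then $\mathbb E\operatorname{tr}Q_{1/2}\le ke^{(k+1-\rho)/2}$, while $\mathbb EJ(Q_{1/2})$ is bounded in terms of $M$ and $\rho$. For large fixed $\rho$, the matrix $Q_{1/2}$ lies in a fixed compact subset of the interior with probability at least $1/2$.

The added drift is a constant shift of $B$. By Girsanov's theorem and Cauchy–Schwarz, this event retains a uniformly positive probability without it. The interior bound over the remaining half unit gives minorization.

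Without reflection, the diffusion is nonexplosive and symmetric with respect to $e^{-V/v}\,dP$, so this measure is invariant. The penalization in Proposition A.1 replaces $V$ by $V+\rho\operatorname{tr}\psi(P)$, where $\psi(0)=0$ and $\psi'(x)=(x-1/w)_+/x^2$. The penalized diffusion is again nonexplosive and symmetric. As $\rho\to\infty$, its invariant density converges in $L^1$ to the restricted density, which is therefore invariant for the reflected diffusion.

For $\mathcal L_\infty$, take $V=0$ and $v=1$. The penalized density is integrable for large $\rho$ because $\psi(x)\sim\log x$. □

The next lemma is a matrix analogue of Hajek's comparison [16]. The isospectrality in its proof is familiar for matrix perpetuities [17].

**Lemma B.3 (monotonicity in temperature).** *Let $Y,Y'$ be free diffusions started at $I$, with bounded piecewise continuous temperatures $0\le v\le v'$. If $f\ge0$ is convex and orthogonally invariant on the positive definite cone, then $\mathbb Ef(Y_t^{-1})\le\mathbb Ef(Y_t'^{-1})$.*

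*Proof.* By Itô's formula, $X=Y^{-1}$ has the law of the solution of

$$dX=(I-X)\,dt+\sqrt v\,X^{1/2}dB\,X^{1/2}.$$

Let $\Xi$ be uniform on the sphere of radius $\sqrt{k(k+1)}$ in $\mathbb S$. It has the covariance of $B_1$. For small $\epsilon$, set $M=I+\sqrt{\epsilon v}\,\Xi\succ0$ and

$$\Pi_vf(X)=\mathbb Ef\big((1-\epsilon)X^{1/2}MX^{1/2}+\epsilon I\big).$$

This is an even convex function of $\sqrt v$, so it is nondecreasing in $v$.

The matrix $X^{1/2}MX^{1/2}$ has the same eigenvalues as $M^{1/2}XM^{1/2}$, which is linear in $X$. Hence $\Pi_vf$ is again convex and orthogonally invariant. Induction proves the comparison for the chains with these kernels.

As $\epsilon\to0$, the chains converge weakly to the diffusions and have bounded second moments. This proves the claim for Lipschitz $f$. A general $f$ is the increasing limit of the Lipschitz, convex, invariant functions $\inf_{X'\succ0}\{f(X')+\rho\|X-X'\|_F\}$. □

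**Lemma B.4 (response to the recent temperature).** *Fix $0<v_1<v_2$ and $\varepsilon>0$. There are $T_1,\delta,\gamma_1>0$ with the following properties for $\gamma\le\gamma_1$. Suppose that $v\in[v_1,v_2]$ on $[0,t]$, and that $v\in[u,u']\subset[v_1,v_2]$ on $[(t-T_1)_+,t]$.*

*(i) If $t\ge T_1$, then $\Phi(u)-\varepsilon\le\mathcal H_t[v]\le\Phi(u')+\varepsilon$. For the exact start, the upper bound also holds when $t<T_1$.*

*(ii) Suppose $t\ge T_1$ and $u'-u\le\delta$. For every $i$ and $x\in[u,u']$, the law of $A_i^{1/2}\bar P_t^iA_i^{1/2}$ is within $\varepsilon$ of $\mathcal W(x)$. The expectations of $\|Y-I\|_F^2$ under these two laws also differ by at most $\varepsilon$.*

*Proof.* Lemma B.1 bounds $\mathbb E(\operatorname{tr}Y^{-1/2}+\operatorname{tr}Y^4)$ for every block, uniformly on $[0,t]$. On such laws, $\mathcal H_t$ is uniformly Lipschitz in the first and second moments of the blocks.

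First remove the reflection on the last window. For the free diffusion, $e^{-Ct}\operatorname{tr}Y$ is a supermartingale. It therefore reaches the reflecting boundary with probability at most $Ce^{CT_1}w$. By Cauchy–Schwarz, the first two moments change by $O(e^{CT_1}\sqrt w)$.

Next restart every block from $Y=I$ at the beginning of the window. By Lemma B.2, this costs $O(e^{-cT_1})$. For the exact start with $t<T_1$, instead prepend a period of temperature zero, during which $Y$ stays at $I$.

All blocks now have the same orthogonally invariant law. Replacing $A_i$ by $F_i$ costs $O(\gamma)$, and $\mathcal H_t$ becomes

$$\frac\alpha{q(q-1)}\Big[\Big(\frac{\mathbb E\operatorname{tr}Y}{k}\Big)^2\sum_{i\ne j}\mathbb E\|D_{ij}\|_F^2+\sum_i\mathbb E\operatorname{tr}(D_{ii}YD_{ii}Y)\Big], \tag{14}$$

with $Y$ independent of $D$.

The functions $\operatorname{tr}X^{-1}$ and $\operatorname{tr}\big[(D_{ii}^{1/2}X^{-1}D_{ii}^{1/2})^2\big]$ are convex in $X$. Indeed, inversion is operator convex, and the trace of the square is convex and increasing on positive semidefinite matrices. We may average the second function over orthogonal conjugations of $X$ without changing (14).

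By Lemma B.3, (14) lies between its values at the constant temperatures $u$ and $u'$. By Lemma B.2 and (8), these values are within $O(e^{-cT_1})$ of $\Phi(u)$ and $\Phi(u')$. Choosing $T_1$ large and then $\gamma_1$ small proves (i).

On a fixed window, the law of the free diffusion from $I$ depends continuously on the temperature path, and its fourth moments are bounded. For small $\delta$, we may therefore replace $v$ by the constant $x$, uniformly in $x\in[v_1,v_2]$. Lemma B.2 then proves (ii). □

## C Proof of Theorem 3.3 (corrected update)

*Proof.* By Theorem 3.1, we may work with (6) and assume $v\le(1+\eta)\mathcal H_t[v]$ for arbitrarily small $\eta$. Let $Y^i$ now denote the whitened solutions, and set

$$m_p=\frac1d\sum_i\mathbb E\operatorname{tr}(Y^i)^p,\qquad \Lambda=\frac1d\sum_i\mathbb E\big[\operatorname{tr}Y^i-\log\det Y^i-k\big]\ge0.$$

The limiting residual is $\bar e=m_2-2m_1+1$.

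For $\chi=1$, the drift of $Y$ is $Y-Y^2$. Reflection does not increase $m_1$. Its contribution to a summand of $\Lambda$ is $-\langle A_i-wI,dK\rangle\le0$, because $w\le\lambda$. With $s=(k+1)v/2$, Itô's formula gives

$$m_1(T)-m_1(0)\le\int_0^T(m_1-m_2)\,dt,\qquad \Lambda(T)-\Lambda(0)\le\int_0^T(s-\bar e)\,dt .$$

Since $m_1\le(1+m_2)/2$, the first inequality yields $\int_0^Tm_2\,dt\le T+2m_1(0)$.

Let $\tilde Y=\operatorname{diag}(F_i^{1/2}\bar P^iF_i^{1/2})$. Then $\operatorname{tr}\tilde Y^2\le\sum_i\operatorname{tr}(Y^i)^2$ and $\operatorname{tr}(D\tilde YD\tilde Y)\le\operatorname{tr}(D^2\tilde Y^2)$. Hence $s\le(1+\eta)\sigma m_2$. Combining these bounds,

$$\int_0^T\bar e\,dt\le\Lambda(0)+(1+\eta)\,\sigma\,\big(T+2m_1(0)\big).$$

The quantities $\Lambda(0)$, $m_1(0)$ and $\sigma$ are bounded independently of $b$ and $\gamma$. □

## D Limitations and future work

The analysis concerns the preconditioner at a fixed parameter vector, updated at every step. It does not describe the training loss.

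The number of blocks tends to infinity first, with $k$, $q$, $\gamma$ and $T$ fixed, and we give no rate in $b$. A single full-matrix block and the critical case $r=1$ are not covered.

Theorem 3.1 does not require small damping. The closed-form threshold does require damping that is small relative to the Fisher blocks. For larger damping, the stationary blocks follow truncated Wishart laws, and we have not determined the phase diagram.

Finally, Theorem 3.3 bounds the residual but gives no lower bound on the smallest eigenvalue of the corrected preconditioner.
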